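# A Short Proof of R-Superlinear Convergence for the SQP Augmented Lagrangian BFGS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence rate theorem of Byrd, Tapia and Zhang for their structured augmented Lagrangian BFGS algorithm for equality constrained optimization. The theorem concerns the algorithm with step-length one. It says that if the iterates and multiplier estimates converge to a solution and its multiplier, and the standard rank and second-order conditions hold there, then the iterates converge R-superlinearly. No bounds on the approximate Hessians or the augmentation parameter are assumed. The original proof is by contradiction and counts several classes of iterations. We show instead that one scalar, a weighted residual times an exponential of the Byrd–Nocedal potential, eventually contracts at every iteration by a factor that can be made as small as we please. The argument needs only continuous second derivatives.

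**Keywords:** BFGS secant method, SQP methods, augmented Lagrangian, R-superlinear convergence, potential function.

**Abbreviated Title:** A Short Proof for SQP BFGS.

## 1 Introduction

The subject of this paper is the rate at which a secant method solves the problem

$$\text{minimize } f(x) \quad \text{subject to } h(x)=0, \tag{1.1}$$

with $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^m$ and $m<n$. Write $\ell(x,\lambda)=f(x)+\lambda^Th(x)$ for the Lagrangian, $g=\nabla f$, and $A=(\nabla h_1,\dots,\nabla h_m)$. Subscripts $k$ and $*$ indicate evaluation at an iterate $x_k$ and at a local solution $x_*$. The multiplier at $x_*$ is $\lambda_*$, and $G=\nabla_x^2\ell(x_*,\lambda_*)$. Norms are Euclidean, and the symbols $O$ and $o$ refer to $k\to\infty$.

A successive quadratic programming (SQP) method with step-length one sets $x_{k+1}=x_k+s_k$, where $s_k$ solves

$$\text{minimize } g_k^Ts+\tfrac12 s^TB_ks \quad \text{subject to } h_k+A_k^Ts=0. \tag{1.2}$$

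In its BFGS version the approximate Hessian is updated from a secant vector $y_k$ by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.3}$$

We work under the following conditions.

**Assumptions**

**A1** $f$ and $h$ are twice continuously differentiable near $x_*$.

**A2** $A_*$ has rank $m$.

**A3** $u^TGu>0$ whenever $u\neq0$ and $A_*^Tu=0$.

The matrix $G$ may be indefinite. However, we can and do fix $\hat\rho\ge0$ such that

$$H_*=G+\hat\rho A_*A_*^T \tag{1.4}$$

is positive definite. (Otherwise there would be unit vectors $u_j$ with $u_j^TGu_j+j\|A_*^Tu_j\|^2\le0$, and any limit point of them would violate A3.)

Han [3] and Tapia [8, 9] used this fact to prove local Q-superlinear convergence of augmented Lagrangian secant methods. Their results require an augmentation parameter above a threshold that is unknown in practice. Powell [6] instead damped the secant vector. He showed that convergent iterates converge R-superlinearly, provided the approximate Hessians obey certain uniform bounds.

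Byrd, Tapia and Zhang [2] avoided both requirements. Their structured augmented Lagrangian secant algorithm, SALSA, chooses the parameter adaptively. Their Theorem 4.1 states that, under A1–A3 with Lipschitz second derivatives, convergence of $(x_k,\lambda_k)$ to $(x_*,\lambda_*)$ in the unit-step algorithm implies $\|x_k-x_*\|^{1/k}\to0$. The proof rests on two preliminary theorems and four lemmas, one of which bounds products of error ratios over arbitrary sets of indices. It ends with an argument by contradiction along a subsequence, in two cases according to the frequency of steps that are not nearly tangent to the constraints. We know of no other proof.

Our objective is to replace that argument by one inequality. Scale the variables so that $H_*=I$, and let $p_k$ be the projected gradient. We show that for each $\eta\in(0,1)$ there are constants $N$ and $K$ such that

$$V_k=e^{N(\operatorname{trace}B_k-\log\det B_k)}\,\bigl(\|p_k\|+K\|h_k\|\bigr)$$

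satisfies $V_{k+1}\le17\eta V_k$ for all large $k$. The theorem follows at once. The main device is the weight $K$. A step with a significant normal component may increase the first factor of $V_k$. Such a step also removes almost all of $h_k$, and for large $K$ this gain pays for the increase within the same iteration.

Several ingredients come from earlier work. The trace and determinant potential and its recursion are due to Byrd and Nocedal [1]. From [2], which builds on [6], we take the scaling by $H_*$ and the observations that $\|h_k\|/\|s_k\|$ controls the growth of the potential and that large values of this ratio go with rapid progress. Our inequalities (2.2), (3.4) and (3.5) are counterparts of Theorem 3.1 and Lemmas 4.2 and 4.1 of [2], and are proved here. For unconstrained problems, Rodomanov and Nesterov [7] bound products of residual ratios by the total decrease of a related potential. Jin and Yu [5] obtain explicit rates for convex problems with linear constraints and feasible iterates, where the normal component is absent. A large weight on the constraint violation is familiar from exact penalty functions [4], although here it appears only in the analysis. What we add is the contraction of $V_k$.

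Section 2 states the algorithm and derives the two properties of its secant vector that we need. Section 3 proves the theorem and recovers the corollary of [2] on unconstrained optimization. Section 4 closes with some remarks.

## 2 The Secant Vector of SALSA

The method to be analyzed is Algorithm 4.1 of [2], the general local form of SALSA.

**Algorithm 2.1 (Local SALSA)** *Given $x_0$, a symmetric positive definite $B_0$, and constants $\nu,\beta_1>0$, repeat the following for $k=0,1,\dots$*

**Step 1** *Obtain $s_k$ from (1.2), put $x_{k+1}=x_k+s_k$, and select a multiplier estimate $\lambda_{k+1}$.*

**Step 2** *Select $\hat A_{k+1}=A_{k+1}W_{k+1}^{1/2}+O(\|s_k\|)$, where the positive definite matrices $W_{k+1}$ and their inverses are uniformly bounded. Put $t_k=\|\hat A_{k+1}^Ts_k\|$.*

**Step 3** *Put $y_k^\ell=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$. If $s_k^Ty_k^\ell\ge\nu t_k^2$, take $y_k=y_k^\ell$. If not, take $y_k=y_k^\ell+\rho_kv_k$ with*

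$$v_k=\begin{cases}\hat A_{k+1}\hat A_{k+1}^Ts_k,& t_k\ge\min\{\beta_1,\|s_k\|\}\|s_k\|,\\ s_k,&\text{otherwise,}\end{cases}\qquad \rho_k=\frac{\max\{|s_k^Ty_k^\ell|,\ \nu t_k^2\}-s_k^Ty_k^\ell}{s_k^Tv_k}.$$

**Step 4** *Form $B_{k+1}$ by (1.3).*

The report [2] prints $\|v_k\|^2$ as the denominator of $\rho_k$. This equals $s_k^Tv_k$ when $v_k=s_k$, and also when $\hat A_{k+1}$ has orthonormal columns, as in the implemented method. For general $\hat A_{k+1}$ it is a misprint, since it can make $s_k^Ty_k$ negative. The proof of Lemma 4.3 in [2] takes $\rho_k$ to be the least value satisfying condition (3.3) of that paper, and this is the value written above.

We consider infinite runs, in which $s_k\ne0$ and every update is defined. (A zero step means that $x_k$ already satisfies the first-order conditions.) Both branches of Step 3 give

$$s_k^Ty_k\ge\max\{s_k^Ty_k^\ell,\ \nu t_k^2\}. \tag{2.1}$$

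In particular the nonzero denominator $s_k^Ty_k$ in (1.3) is positive, so every $B_k$ is positive definite.

The next lemma is all that we need to know about Steps 2 and 3.

**Lemma 2.1** *Let A1–A3 hold, and suppose that $x_k\to x_*$ and $\lambda_k\to\lambda_*$. Then there is $c>0$ such that*

$$s_k^Ty_k\ge c\|s_k\|^2\quad\text{for all large }k, \tag{2.2}$$

*and*

$$y_k=H_*s_k+O(\|h_k\|)+o(\|s_k\|). \tag{2.3}$$

**Proof:** By A1, Step 2 and the constraint in (1.2),

$$y_k^\ell=Gs_k+o(\|s_k\|),\qquad \hat A_{k+1}^Ts_k=W_{k+1}^{1/2}A_*^Ts_k+o(\|s_k\|),\qquad A_*^Ts_k=-h_k+o(\|s_k\|). \tag{2.4}$$

Hence $\|A_*^Ts_k\|=O(t_k)+o(\|s_k\|)$. Since $H_*$ is positive definite, there are $\mu,\gamma>0$ such that, for large $k$,

$$\mu\|s_k\|^2\le s_k^Ty_k^\ell+\gamma t_k^2. \tag{2.5}$$

By (2.1) the right side is at most $(1+\gamma/\nu)s_k^Ty_k$, which proves (2.2).

At an iteration where $y_k^\ell$ is modified we have $s_k^Ty_k^\ell<\nu t_k^2$, so (2.5) gives $\|s_k\|=O(t_k)$. The denominator of $\rho_k$, being $t_k^2$ or $\|s_k\|^2$, is then at least a fixed positive multiple of $\|s_k\|^2$. The numerator is $O(\|s_k\|^2)$, and $v_k=O(\|s_k\|)$. Thus $\rho_kv_k=O(\|s_k\|)=O(t_k)$ at these iterations, and so $y_k=y_k^\ell+O(t_k)$ at all iterations. Finally, (2.4) shows that $t_k$ and $y_k^\ell-H_*s_k$ are both $O(\|h_k\|)+o(\|s_k\|)$. This proves (2.3). □

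## 3 Convergence Rate of SALSA

This section establishes the following theorem.

**Theorem 3.1 (Byrd, Tapia and Zhang)** *Let A1–A3 hold and let $\{x_k\}$ be produced by Algorithm 2.1. If $x_k\to x_*$ and $\lambda_k\to\lambda_*$, then the convergence of $\{x_k\}$ is R-superlinear; that is, $\|x_k-x_*\|^{1/k}\to0$.*

We first normalize. The change of variables $x\mapsto H_*^{1/2}x$ multiplies $s_k$ by $H_*^{1/2}$ and multiplies $g$, $A$ and $y_k$ by $H_*^{-1/2}$. It multiplies $B_k$, $G$ and $H_*$ on both sides by $H_*^{-1/2}$. It preserves A1–A3, the relations (1.2)–(1.4), the conclusions of Lemma 2.1 (with new constants), and the rate of convergence. As we shall not refer to Steps 2 and 3 again, we may assume that

$$H_*=I.$$

For a positive definite $B$, and for vectors with $s^Tw>0$, define

$$\psi(B)=\operatorname{trace}B-\log\det B,\qquad \omega(s,w)=\frac{\|w\|^2}{s^Tw}-1-\log\frac{s^Tw}{\|s\|^2}.$$

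Then $\psi\ge0$, because $t>\log t$ for each eigenvalue $t$. Put

$$\psi_k=\psi(B_k),\qquad \delta_k=\omega(s_k,B_ks_k),\qquad \epsilon_k=\omega(s_k,y_k).$$

In a basis whose first vector is $s_k$, the update (1.3) changes the leading entry from $s_k^TB_ks_k$ to $s_k^Ty_k$ and leaves the Schur complement of that entry unchanged. This gives the familiar formula

$$\det B_{k+1}=\frac{s_k^Ty_k}{s_k^TB_ks_k}\det B_k. \tag{3.1}$$

Combining (3.1) with the trace of (1.3), we obtain the recursion of [1] in the form

$$\psi_{k+1}-\psi_k=\epsilon_k-\delta_k. \tag{3.2}$$

We need three elementary inequalities for $\omega$.

**Lemma 3.1** *Let $s^Tw>0$, let $\omega=\omega(s,w)$, and let $P$ be any orthogonal projector. Then*

$$0\le\omega\le\|w-s\|^2/s^Tw, \tag{3.3}$$

$$\|w-s\|\le(2\sqrt\omega+\omega)\|s\|, \tag{3.4}$$

$$\|s\|\le e^{1+\omega}\bigl(\|Pw\|+\|(I-P)s\|\bigr). \tag{3.5}$$

**Proof:** Scaling $s$ and $w$ together, we may take $\|s\|=1$. Let $q=s^Tw$, $b=\|w\|^2/q$ and $z=w/\sqrt q$, so that $\omega=b-1-\log q$. The bounds $1-1/q\le\log q\le2(\sqrt q-1)$ give

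$$\|z-s\|^2=b-2\sqrt q+1\le\omega\le b-2+1/q=\|w-s\|^2/q,$$

which contains (3.3). They also give $|\sqrt q-1|=|s^T(z-s)|\le\sqrt\omega$. Now (3.4) follows from $w-s=\sqrt q\,(z-s)+(\sqrt q-1)s$.

For (3.5), note that

$$q=s^TPw+w^T(I-P)s\le(1+\|w\|)\bigl(\|Pw\|+\|(I-P)s\|\bigr).$$

Since $q\le\|w\|$, we have $\|w\|\le b$. Hence $1+\|w\|\le e^b=qe^{1+\omega}$, and we divide by $q$. □

Next we record the effect of one step on the first-order conditions. Near $x_*$, let $P(x)=I-A(A^TA)^{-1}A^T$ be the orthogonal projector onto the null space of $A(x)^T$, and let $p(x)=P(x)g(x)$.

**Lemma 3.2** *Under the hypotheses of Theorem 3.1, with $H_*=I$, there is $\kappa\ge1$ such that, for large $k$,*

$$\|s_k\|\le e^{1+\delta_k}\bigl(\|p_k\|+\kappa\|h_k\|\bigr). \tag{3.6}$$

*Moreover,*

$$\|p_{k+1}\|\le\bigl(2\sqrt{\delta_k}+\delta_k+o(1)\bigr)\|s_k\|,\qquad h_{k+1}=o(\|s_k\|), \tag{3.7}$$

$$\|x_k-x_*\|=O(\|p_k\|+\|h_k\|). \tag{3.8}$$

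**Proof:** The optimality conditions for (1.2) are

$$P_kB_ks_k=-p_k,\qquad A_k^Ts_k=-h_k.$$

The second gives $(I-P_k)s_k=-A_k(A_k^TA_k)^{-1}h_k=O(\|h_k\|)$ by A2. So (3.6) is (3.5) with $w=B_ks_k$ and $P=P_k$.

The map $p(x)=P(x)\nabla_x\ell(x,\lambda_*)$ is continuously differentiable near $x_*$. Its second factor vanishes at $x_*$, so $p'(x_*)=P_*G=P_*H_*=P_*$. Since $P_k\to P_*$,

$$p_{k+1}=p_k+P_ks_k+o(\|s_k\|)=P_k(s_k-B_ks_k)+o(\|s_k\|).$$

Likewise $h_{k+1}=h_k+A_k^Ts_k+o(\|s_k\|)=o(\|s_k\|)$. Applying (3.4) gives (3.7).

Finally, the map $(p,h)$ vanishes at $x_*$, and its derivative there, $u\mapsto(P_*u,A_*^Tu)$, is injective. This implies (3.8). □

We can now prove the theorem.

**Proof of Theorem 3.1:** Fix $\eta\in(0,1)$ and put $N=1+\eta^{-2}$.

The ratio $a_k=\|h_k\|/\|s_k\|\le\|A_k\|$ is bounded. By (3.3) and Lemma 2.1,

$$0\le\epsilon_k\le c^{-1}\bigl(O(a_k)+o(1)\bigr)^2=O(a_k)+o(1).$$

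In particular $\epsilon_k$ is bounded, so that $e^{N\epsilon_k}=1+O(\epsilon_k)$. We can therefore choose $K\ge\kappa$, depending on $N$, such that $e^{N\epsilon_k}\le2+Ka_k$ for large $k$. Define

$$E_k=\|p_k\|+K\|h_k\|.$$

By the choice of $K$ and (3.6), for large $k$,

$$e^{N\epsilon_k}\|s_k\|\le2\|s_k\|+K\|h_k\|\le3e^{1+\delta_k}E_k. \tag{3.9}$$

Since $K$ is now fixed, $K\|h_{k+1}\|$ is still $o(\|s_k\|)$. Using (3.7) and $2\sqrt{\delta_k}\le\eta+\delta_k/\eta$, we get, for large $k$,

$$E_{k+1}\le\bigl(2\sqrt{\delta_k}+\delta_k+\eta\bigr)\|s_k\|\le2\eta\bigl(1+\delta_k/\eta^2\bigr)\|s_k\|\le2\eta\,e^{(N-1)\delta_k}\|s_k\|. \tag{3.10}$$

Eliminating $\|s_k\|$ between (3.9) and (3.10), and then using (3.2) and $6e<17$, we obtain

$$E_{k+1}\le17\eta\,e^{N(\delta_k-\epsilon_k)}E_k=17\eta\,e^{N(\psi_k-\psi_{k+1})}E_k.$$

Thus $V_k=e^{N\psi_k}E_k$ satisfies $V_{k+1}\le17\eta V_k$ for all large $k$. Since $\psi_k\ge0$, (3.8) gives $\|x_k-x_*\|=O(V_k)$. Therefore

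$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le17\eta,$$

and $\eta$ was arbitrary. □

**The Unconstrained Case.** Corollary 4.2 of [2] follows from the same estimates. Here we do use Lipschitz continuity.

**Corollary 3.1** *Let $x_*$ be a local minimizer of $f$ with $\nabla^2f(x_*)$ positive definite and $\nabla^2f$ Lipschitz continuous near $x_*$. If the BFGS iterates, with step-length one and positive definite matrices $B_k$, converge to $x_*$, then they converge Q-superlinearly.*

**Proof:** The method is Algorithm 2.1 with $m=0$, so that $p_k=g_k$. Again take $H_*=I$. Theorem 3.1 gives $\sum\|x_k-x_*\|<\infty$. Lipschitz continuity gives

$$\|y_k-s_k\|/\|s_k\|=O(\|x_k-x_*\|+\|x_{k+1}-x_*\|),$$

so $\sum\epsilon_k<\infty$ by (2.2) and (3.3). Summing (3.2) and using $\psi_k\ge0$ shows that $\sum\delta_k<\infty$, and hence $\delta_k\to0$. Now (3.7) and (3.6) give $\|g_{k+1}\|=o(\|s_k\|)=o(\|g_k\|)$. The result follows because $\|g_k\|/\|x_k-x_*\|\to1$. □

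## 4 Concluding Remarks

The proof of Theorem 3.1 depends on the order in which the constants are chosen. The target factor $\eta$ determines the exponent $N$, which determines the weight $K$, and only then is $k$ taken large. A large $K$ costs nothing in (3.10), because an SQP step satisfies the linearized constraints whatever $B_k$ may be. For this reason we need not count iterations, estimate the average growth of the error, or show that the back-up choice $v_k=s_k$ is eventually abandoned.

The rule for $y_k$ enters Section 3 only through Lemma 2.1. Under A1–A3, the R-superlinear rate therefore holds for any iteration (1.2)–(1.3) with positive definite matrices that converges to $x_*$ and whose secant vectors satisfy (2.2) and (2.3). As in [2], convergence and unit steps are hypotheses, and we make no claim of a Q-superlinear rate in the constrained case.
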